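\documentclass[onecolumn]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\FF}{\mathbb{F}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{\textbf{One-sided testing of bipartite productness\\ needs linearly many copies}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many copies of an $n$-partite pure state are needed to test whether it is product across some bipartition or $\epsilon$-far from all such states, when the tester must accept the former with certainty. For every local dimension and every $0<\epsilon\le\frac12$, the answer is
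\[
\Theta\left(\frac{n}{\epsilon^2\log(1/\epsilon)}+\frac{\log n}{\epsilon^2}\right).
\]
The previous bounds were $\Omega(n/\log n)$, due to Jones and Montanaro, and $O(n/\epsilon^2)$. For fixed $\epsilon$ our lower bound is linear in $n$, and it remains so if the tester may reject product states with exponentially small probability. It is proved by showing that tensor powers of a GHZ state lie close to the span of tensor powers of product states. The matching tester uses local cyclic shifts of prime order. We also show that certifying connectivity of a graph from its graph state, with no false positives, takes $\Theta(n)$ copies.
\end{abstract}

\tableofcontents

\section{Introduction}

Many uses of entanglement call for a state in which no group of parties is independent of the others, and much work has gone into certifying this feature \cite{GT09}. Quantum property testing \cite{MdW16} asks how many copies of an unknown state such a certificate costs. An \emph{$\epsilon$-tester} for a property must accept states that have the property, and reject states at trace distance at least $\epsilon$ from all of them, each with probability at least $\frac23$. It is \emph{one-sided} if it accepts states that have the property with probability $1$. A rejection is then conclusive.

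We use the terminology of Jones and Montanaro \cite{JM24}.

\begin{definition}
Let $n,d\ge2$. A \emph{cut} is a non-empty proper subset $S$ of the $n$ parties. A pure state $\ket\psi\in(\mathbb C^d)^{\otimes n}$ is
\begin{itemize}
\item \emph{bipartite product} (BP) if $\ket\psi=\ket\alpha_S\otimes\ket\beta_{S^c}$ for some cut $S$;
\item \emph{genuinely multipartite entangled} (GME) otherwise.
\end{itemize}
\end{definition}

A one-sided tester for BP is thus a detector of GME that has no false positives.

Productness across one known cut, or across all cuts, has a one-sided tester using $O(1/\epsilon^2)$ copies \cite{HM13}. For an unknown cut, Harrow, Lin and Montanaro \cite{HLM17} gave a tester using $O(n/\epsilon^2)$ copies. Bouland, Giurgic\u{a}-Tiron and Wright \cite{BGW24} showed that parallel swap tests locate the cut efficiently with the same number of copies (see also \cite{HEC25}), and their measurement also yields a one-sided tester. They treat the task as an abelian state hidden subgroup problem. Liu, Carrasco, Eisert and Bellante \cite{LCEB26} proved that the corresponding copy bound is optimal for that general problem, but their hard instances do not concern productness.

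For BP itself, Jones and Montanaro \cite{JM24} used Haar random ensembles to show that $\Omega(n/\log n)$ copies are necessary. They asked whether this can be raised to $\Omega(n)$, and how the complexity depends on $\epsilon$. Exponential lower bounds hold if the copies are measured one at a time \cite{BCS25}. We answer both questions for one-sided testers, with no restriction on the measurement.

\begin{theorem}\label{thm:main}
For all $n,d\ge2$ and $0<\epsilon\le\frac12$, the least number of copies used by a one-sided $\epsilon$-tester for bipartite productness of $\ket\psi\in(\mathbb C^d)^{\otimes n}$ is
\[
\Theta\left(\frac{n}{\epsilon^2\log(1/\epsilon)}+\frac{\log n}{\epsilon^2}\right),
\]
where the implied constants are absolute. The upper bound is attained by non-adaptive measurements in which each party acts only on its own share of the copies.
\end{theorem}

So for one-sided testers the factor $\log n$ in \cite{JM24} can be removed. For fixed $\epsilon$ we obtain the explicit bound $n/h(\epsilon^2)-O(\sqrt n)$, where $h$ is the binary entropy, and this holds even if BP states may be rejected with probability $2^{-n}$. Our lower bounds do not improve on \cite{JM24} when BP states may be rejected with constant probability. The upper bound does apply to that model, and shows that $n/\epsilon^2$ is not the right order when $n$ and $1/\epsilon$ both grow.

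We mention two applications, both suggested by the discussion in \cite{JM24}. The first concerns graph states, which are BP exactly when the graph is disconnected. Jones and Montanaro left open whether the promise of a graph state makes the problem cheaper. With one-sided error it saves at most a constant factor.

\begin{theorem}\label{thm:graph}
Consider a measurement on $k$ copies of an $n$-vertex graph state that never answers ``connected'' for a disconnected graph, and does so with probability at least $\frac23$ for the star graph. Then $k\ge n/15-1$. Conversely, $O(n)$ copies suffice to achieve this for all connected graphs at once.
\end{theorem}

The second concerns the generalised geometric measure of entanglement \cite{SS10},
\[
E_G(\psi)=1-\max_{\phi\text{ is BP}}|\langle\phi|\psi\rangle|^2 .
\]
For $0<p\le\frac14$, Theorem~\ref{thm:main} says that $\Theta\big((n/\log(1/p)+\log n)/p\big)$ copies are necessary and sufficient to certify $E_G>0$ without error, with success probability $\frac23$ whenever $E_G\ge p$.

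The source of the linear lower bound can be seen in a short calculation. Let $\ket{\mathrm{GHZ}}=(\ket{0^n}+\ket{1^n})/\sqrt2$, and let $\ket{\phi_S}$ be the product of a GHZ state on $S$ and a GHZ state on $S^c$. Expanding in the computational basis gives
\[
\ket{\phi_S}^{\otimes k}=2^{-k/2}\ket{\mathrm{GHZ}}^{\otimes k}+\ket{r_S},\qquad \norm{r_S}^2=1-2^{-k}.
\]
Every basis vector occurring in $\ket{r_S}$ determines the bipartition $S:S^c$. Hence the vectors $\ket{r_S}$ for the $M=2^{n-1}-1$ bipartitions are orthogonal to each other and to $\ket{\mathrm{GHZ}}^{\otimes k}$. The normalised sum of the $\ket{\phi_S}^{\otimes k}$ therefore has squared overlap $M/(M+2^k-1)$ with $\ket{\mathrm{GHZ}}^{\otimes k}$. A one-sided tester accepts this sum with certainty, so with $k<n$ copies it accepts the GHZ state with probability at least $\frac12$.

The proof of Theorem~\ref{thm:main} has three parts.
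\begin{enumerate}[(i)]
\item A truncated form of this calculation, applied to a biased GHZ state, gives the first term (Lemma~\ref{lem:ghz}).
\item A state with $n-1$ weakly attached parties gives the second term (Lemma~\ref{lem:log}).
\item For the upper bound, we replace the swaps of \cite{BGW24} by cyclic shifts of prime order $q$. Each round then imposes a linear equation modulo $q$ on the cut (Lemma~\ref{lem:tester}).
\end{enumerate}
Most of the work is in (iii). A union bound over cuts gains nothing from a large $q$, since a single cut can survive $k$ copies with probability $(1-\epsilon^2)^k$. We have to show that these survival events are strongly correlated. We do so by proving that on any small family of weakly entangled cuts, a round of the test behaves like a random edge of a hypergraph.

\subsection{Mathematical Preliminaries}

We write $[n]=\{1,\dots,n\}$, use $\log$ for the base-$2$ logarithm, and set $h(x)=-x\log x-(1-x)\log(1-x)$. Throughout, $p=\epsilon^2\le\frac14$. In this range
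\begin{equation}\label{eq:h}
2p\le p\log(1/p)\le h(p)\le 2p\log(1/p).
\end{equation}
Our hard states consist of qubits, which we embed in $\mathbb C^d$.

For a state $\ket\psi$ with reduced states $\rho_S$, put $\mu(S)=1-\lambda_{\max}(\rho_S)$. By the Schmidt decomposition, $\mu(S)$ is the squared trace distance from $\ket\psi$ to the states that are product across $S$. So $\ket\psi$ is $\epsilon$-far from BP if and only if $\mu(S)\ge p$ for every cut $S$.

A tester on $k$ copies is described by its rejection operator $0\le N\le I$. If it never rejects the states in a set $\mathcal C$, then $N$ annihilates $V=\operatorname{span}\{\ket\phi^{\otimes k}:\phi\in\mathcal C\}$. Therefore
\begin{equation}\label{eq:span}
\PP(\psi\text{ is rejected})\le\norm{\ket\psi^{\otimes k}-\ket v}^2\qquad\text{for every }\ket v\in V.
\end{equation}
This is the usual starting point for one-sided lower bounds; see for example \cite{HM13,LL24}.

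\paragraph{The cyclic test.}
Let $q$ be prime and take $q$ copies of $\ket\psi$, indexed by $\ZZ_q$. Let $C_i$ shift the $q$ copies of party $i$ cyclically. A \emph{round} measures every $C_i$, and records the eigenvalues $e^{2\pi\mathrm{i}y_i/q}$ as a vector $y\in\ZZ_q^n$. Cyclic shift measurements appear in \cite{EAO02,KNY08}, and were applied in parallel to multipartite states in \cite{LKWT24}. Put
\[
y(S)=\sum_{i\in S}y_i\in\ZZ_q,\qquad K_S=\{y(S)\ne0\}.
\]
We say that the round \emph{eliminates} $S$ if $K_S$ occurs. We always have $y([n])=0$, and a cut across which $\ket\psi$ is product is never eliminated.

The \emph{$(q,R)$-cyclic tester} performs $R$ independent rounds, and rejects if and only if every cut is eliminated at least once. It is one-sided and uses $qR$ copies. Its basic estimate is the following. The proofs of all Facts are in Appendix~\ref{app}.

\begin{fact}\label{fact:kill}
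For every prime $q$ and cut $S$, we have $\frac14\min\{1,q\mu(S)\}\le\PP(K_S)\le q\mu(S)$.
\end{fact}

\paragraph{Set systems.}
The \emph{atoms} of a family of cuts are the classes of parties that no cut in the family separates. A set $Y\subseteq[n]$ \emph{crosses} $S$ if it meets both $S$ and $S^c$. A family of sets \emph{shatters} $X\subseteq[n]$ if each subset of $X$ is the intersection of $X$ with a member of the family. The Sauer--Shelah lemma \cite{Sau72,She72} states that a family of subsets of $[n]$ shattering no set of size $D$ has at most $\sum_{j<D}\binom nj$ members. We also use $\sum_{j\le\gamma n}\binom nj\le2^{nh(\gamma)}$ for $\gamma\le\frac12$.

\section{Results}

Theorem~\ref{thm:main} rests on three lemmas. The first two are lower bounds, and each uses a single explicit far state.

\begin{lemma}\label{lem:ghz}
Let $0\le\delta\le\frac13$ and $\ell=\min\{n,\log(1/\delta)\}$, with $\ell=n$ if $\delta=0$. Suppose that a measurement on $k$ copies rejects every BP state with probability at most $\delta$, and rejects the $\epsilon$-far state
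\[
\ket{\psi_p}=\sqrt{1-p}\,\ket{0^n}+\sqrt p\,\ket{1^n}
\]
with probability at least $\frac23$. Then
\[
k\,h(p)+2\sqrt{kp}\,\log(1/p)\ge\ell-7\qquad\text{and}\qquad k\ge\frac{\ell}{39\,h(p)}.
\]
\end{lemma}

For fixed $\epsilon$, the first inequality gives $k\ge\ell/h(\epsilon^2)-O(\sqrt\ell)$.

\begin{lemma}\label{lem:log}
Every one-sided $\epsilon$-tester for bipartite productness uses at least $(\ln n)/(2p)$ copies.
\end{lemma}

\begin{lemma}\label{lem:tester}
Let $L\ge2^{12}$ be a power of two, and let $q\ge512L^2$ be a prime with $q^4Lp\le1$. Assume that
\[
\text{(a)}\quad q\ge8n\qquad\text{or}\qquad\text{(b)}\quad n\ge2^{24}L^9 .
\]
Put $s=\lceil4n/\log L+4\log n\rceil$ and $R=\lceil80s/(qp)\rceil$. Then the $(q,R)$-cyclic tester is a one-sided $\epsilon$-tester for bipartite productness, and it uses at most $84s/p$ copies.
\end{lemma}

\subsection{Proof of Main Result}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
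Lemma~\ref{lem:ghz} with $\delta=0$, together with \eqref{eq:h}, gives $k=\Omega\big(n/(\epsilon^2\log(1/\epsilon))\big)$. Lemma~\ref{lem:log} gives $k=\Omega(\log n/\epsilon^2)$. This proves the lower bound.

For the upper bound, let $L_1$ and $L_2$ be the largest powers of two satisfying
\[
2^{40}L_1^9\le1/p,\qquad 2^{24}L_2^9\le L_1 .
\]
There is an absolute constant $p_0>0$ such that $L_1\ge L_2\ge2^{12}$ and $\log L_2=\Omega(\log(1/p))$ for all $p\le p_0$.

Suppose that $p\le p_0$. Take $L=L_1$ if $n\le L_1$, and $L=L_2$ otherwise. By Bertrand's postulate there is a prime $q$ with $512L^2\le q\le1024L^2$, and then $q^4Lp\le2^{40}L^9p\le1$. Condition (a) holds if $n\le L_1$, and condition (b) holds otherwise. Lemma~\ref{lem:tester} gives a tester using $O\big((n/\log(1/p)+\log n)/p\big)$ copies.

If $p>p_0$, take $q=2$ and $R=\lceil2(n+2)/p\rceil$. On an $\epsilon$-far state, Fact~\ref{fact:kill} shows that a round eliminates any given cut with probability at least $p/2$. Some cut survives all rounds with probability at most $2^ne^{-(n+2)}<\frac13$. This uses $O(n/p)$ copies, which is of the required order because $\log(1/p)$ is bounded.
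\end{proof}

\subsection{Proof of Lemma~\ref{lem:ghz}}

\begin{proof}
Let $S$ range over the $M=2^{n-1}-1\ge2^{n-2}$ cuts that contain party $1$. For $a,b\in\{0,1\}^k$, let $\ket{a,b}_S$ be the basis vector in which the $k$ qubits of each party in $S$ hold $a$, and those of each party in $S^c$ hold $b$. The vector $\ket{a,a}$ does not depend on $S$. If $a\ne b$, then $\ket{a,b}_S$ determines $(S,a,b)$, so these vectors are orthonormal.

Write $|a|$ for the Hamming weight and $\pi_m=p^m(1-p)^{k-m}$. Then
\[
\ket{\psi_p}^{\otimes k}=\sum_a\sqrt{\pi_{|a|}}\,\ket{a,a}.
\]
Let $J=\min\{k,\lfloor kp+2\sqrt{kp}\rfloor\}$, and let $\ket{\Psi_J}$ be the part of this sum with $|a|\le J$. Chebyshev's inequality for the binomial distribution gives
\begin{equation}\label{eq:trunc}
\norm{\ket{\psi_p}^{\otimes k}-\ket{\Psi_J}}\le\tfrac12 .
\end{equation}
We approximate $\ket{\Psi_J}$ by the average over $S$ of the vectors
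\[
\ket{z_S}=\sum_{m\le J}\sqrt{\pi_m}\,\ket{w_{m,S}},\qquad\text{where}\qquad\ket{w_{m,S}}=\sum_{|a|=|b|=m}\ket{a,b}_S .
\]
The terms of $\ket{z_S}$ with $a=b$ add up to $\ket{\Psi_J}$. The remaining terms are orthogonal for different $S$. As $\binom km\le1/\pi_m\le1/\pi_J$ for $m\le J$, and $\sum_m\binom km\pi_m=1$, we get
\begin{equation}\label{eq:avg}
\norm{\EE_S\ket{z_S}-\ket{\Psi_J}}^2\le\frac1M\sum_{m\le J}\pi_m\binom km^2\le\frac1{M\pi_J}.
\end{equation}

Next we show that the rejection operator $N$ nearly annihilates each $\ket{z_S}$. The state
\[
\left(\sqrt{1-p}\,\ket{0\cdots0}+e^{\mathrm{i}\theta}\sqrt p\,\ket{1\cdots1}\right)_S\otimes
\left(\sqrt{1-p}\,\ket{0\cdots0}+e^{\mathrm{i}\theta'}\sqrt p\,\ket{1\cdots1}\right)_{S^c}
\]
is BP, and its $k$th tensor power is $\sum_{a,b}\sqrt{\pi_{|a|}\pi_{|b|}}\,e^{\mathrm{i}(|a|\theta+|b|\theta')}\ket{a,b}_S$. Averaging its rejection probability over $\theta$ and $\theta'$ removes all cross terms between different pairs $(|a|,|b|)$. Dropping the non-negative terms with $|a|\ne|b|$ leaves
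\[
\sum_m\pi_m^2\norm{N^{1/2}\ket{w_{m,S}}}^2\le\delta .
\]
By the Cauchy--Schwarz inequality and $\pi_{m-1}\ge3\pi_m$,
\begin{equation}\label{eq:null}
\norm{N^{1/2}\ket{z_S}}^2\le\delta\sum_{m\le J}\frac1{\pi_m}\le\frac{3\delta}{2\pi_J}.
\end{equation}

Combining \eqref{eq:trunc}, \eqref{eq:avg} and \eqref{eq:null} by the triangle inequality,
\[
\sqrt{2/3}\le\norm{N^{1/2}\ket{\psi_p}^{\otimes k}}\le\frac12+\frac{M^{-1/2}+\sqrt{3\delta/2}}{\sqrt{\pi_J}}\le\frac12+\frac{3.23}{\sqrt{2^\ell\pi_J}} .
\]
Hence $2^\ell\pi_J\le2^7$. The first claim follows, because
\[
\log\frac1{\pi_J}=k\,h(p)+(J-kp)\log\frac{1-p}p\le k\,h(p)+2\sqrt{kp}\,\log\frac1p .
\]

Finally, the rejection probabilities of $\ket{\psi_p}$ and $\ket{0^n}$ differ by at least $\frac13$. The trace distance between their $k$th tensor powers is $\sqrt{1-(1-p)^k}\le\sqrt{kp}$, so $kp\ge\frac19$. Thus $\sqrt{kp}\le3kp$, and $kh(p)\ge\frac29$ by \eqref{eq:h}. The first claim now gives $\ell\le7kh(p)+7\le39kh(p)$.
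\end{proof}

\subsection{Proof of Lemma~\ref{lem:log}}

\begin{proof}
For $b\in\{0,1\}$ let $\ket{\alpha_b}=\sqrt{1-p}\,\ket0+(-1)^b\sqrt p\,\ket1$, and consider
\[
\ket\chi=\frac1{\sqrt2}\left(\ket0\ket{\alpha_0}^{\otimes(n-1)}+\ket1\ket{\alpha_1}^{\otimes(n-1)}\right).
\]
If a cut $S$ omits party $1$, then $\rho_S$ is an equal mixture of two pure states with inner product $(1-2p)^{|S|}$. Its largest eigenvalue is $\frac12\big(1+(1-2p)^{|S|}\big)\le1-p$. Since $\mu(S)=\mu(S^c)$, the state $\ket\chi$ is $\epsilon$-far from BP.

Let $V$ be the span of the $k$th tensor powers of BP states, and let $\Pi_i$ project the $k$ copies of party $i$ onto their symmetric subspace. The $\Pi_i$ commute with each other and with permutations of whole copies. If $\ket\Xi$ is invariant under permutations of whole copies, then $\Pi_i\ket\Xi$ is symmetric on party $i$, and hence also on the other parties taken together. Symmetric subspaces are spanned by tensor powers, so $\Pi_i\ket\Xi\in V$. It follows that
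\[
\ket\chi^{\otimes k}-\prod_{i=2}^n(I-\Pi_i)\ket\chi^{\otimes k}=\sum_{i=2}^n\Pi_i\prod_{2\le j<i}(I-\Pi_j)\ket\chi^{\otimes k}\in V .
\]
Conditional on party $1$ holding $z\in\{0,1\}^k$, each other party independently holds $\ket{\alpha_{z_1}}\cdots\ket{\alpha_{z_k}}$. This has squared overlap $(1-p)^k$ with the symmetric vector $\ket{0^k}$. So \eqref{eq:span} gives
\[
\frac23\le\Big\|\prod_{i=2}^n(I-\Pi_i)\ket\chi^{\otimes k}\Big\|^2\le\left(1-(1-p)^k\right)^{n-1}\le e^{-(n-1)(1-p)^k}.
\]
Thus $(1-p)^{-k}\ge2(n-1)\ge n$. The lemma follows from $-\ln(1-p)\le2p$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:tester}}

We first study a single round. On the event $y(S)=0$, the outcome resembles that of a state which is product across $S$. The additive error in the first inequality below has no factor of $q$, and our gain over swap tests comes from this.

\begin{fact}\label{fact:compare}
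For every state $\ket\psi$, prime $q$ and cut $S$, there is a distribution $\QQ$ on $\ZZ_q^n$ with the following properties.
\begin{enumerate}[(i)]
\item Under $\QQ$, the restrictions $y|_S$ and $y|_{S^c}$ are independent. The law of $y|_{S^c}$ is invariant under multiplication by any non-zero element of $\ZZ_q$.
\item For every event $A\subseteq\ZZ_q^n$,
\[
\PP(A\setminus K_S)\le2\QQ(A)+4\mu(S),\qquad\QQ(A)\le2\PP(A)+2q\mu(S).
\]
\end{enumerate}
\end{fact}

Given a family of cuts, define the \emph{active set} $Y$ of a round to be the union of the atoms $B$ with $y(B)\ne0$. If $S$ is a union of atoms and $K_S$ occurs, then $y(S)$ and $y(S^c)$ are both non-zero, so $Y$ crosses $S$. The next lemma is an approximate converse for weakly entangled cuts.

\begin{lemma}\label{lem:edge}
Let $q\ge11$ be prime, $t\le q/8$ and $q^4\mu_0\le1$. Let $S_1,\dots,S_t$ be cuts with $\mu(S_j)\le\mu_0$, and let $Y$ be the associated active set. If a cut $S$ is a union of their atoms and $\mu(S)\le\mu_0$, then
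\[
\PP\big(Y\text{ crosses }S\text{ and }y(S)=0\big)\le8\mu_0 .
\]
\end{lemma}

\begin{proof}
We begin by showing that $Y$ is usually empty. Let $F_j$ be the event that $y(B)\ne0$ for some atom $B$ of $S_1,\dots,S_j$, and let $\nu_j=\PP(F_j)$. Then $F_{j-1}\subseteq F_j$ and $\nu_0=0$.

Fix $j\ge1$, and let $\QQ_j$ be given by Fact~\ref{fact:compare} for $S_j$. With $B$ ranging over the atoms of $S_1,\dots,S_{j-1}$, define the vectors
\[
u=\big(y(B\cap S_j)\big)_B,\qquad v=\big(y(B\setminus S_j)\big)_B .
\]
Then $F_{j-1}=\{u+v\ne0\}$ and $F_j\setminus F_{j-1}=\{u=-v\ne0\}$. The events $\{u=-av\ne0\}$, for non-zero $a\in\ZZ_q$, are disjoint. By Fact~\ref{fact:compare}(i) they have equal probability under $\QQ_j$, and the $q-2$ of them with $a\ne1$ are contained in $F_{j-1}$. Hence
\[
\QQ_j(F_j\setminus F_{j-1})\le\frac{\QQ_j(F_{j-1})}{q-2}\le\frac{2\nu_{j-1}+2q\mu_0}{q-2}.
\]
Using Fact~\ref{fact:kill}, Fact~\ref{fact:compare}(ii) and $q\ge11$, we obtain
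\begin{align*}
\nu_j&\le\nu_{j-1}+\PP(K_{S_j})+2\QQ_j(F_j\setminus F_{j-1})+4\mu_0\\
&\le\Big(1+\frac4{q-2}\Big)\nu_{j-1}+\Big(q+\frac{4q}{q-2}+4\Big)\mu_0
\le\Big(1+\frac4{q-2}\Big)\nu_{j-1}+2q\mu_0 .
\end{align*}
Since $(1+\frac4{q-2})^t\le e^{11/18}<2$, this gives $\nu_t\le4tq\mu_0\le q^2\mu_0/2$.

Now take $\QQ$ for the cut $S$. Let $A_1$ and $A_2$ be the events that $Y$ meets $S$ and $S^c$ respectively. As $S$ is a union of atoms, they depend only on $y|_S$ and $y|_{S^c}$ respectively, so they are independent under $\QQ$. Both are contained in $F_t$. Therefore
\[
\QQ(A_1\cap A_2)\le(2\nu_t+2q\mu_0)^2\le(1+2/q)^2q^4\mu_0^2\le2\mu_0 .
\]
Fact~\ref{fact:compare}(ii) gives $\PP\big((A_1\cap A_2)\setminus K_S\big)\le8\mu_0$.
\end{proof}

For the rest of this subsection, let $\ket\psi$ be $\epsilon$-far from BP and let $L,q$ be as in Lemma~\ref{lem:tester}. Put
\[
\kappa=qp/4,\qquad\mu_0=Lp,
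\]
so that $q^4\mu_0\le1$. Call a cut \emph{weak} if $\mu(S)\le\mu_0$. By Fact~\ref{fact:kill},
\begin{equation}\label{eq:rates}
\PP(K_S)\ge\kappa\ \text{ for every cut},\qquad\PP(K_S)\ge L\kappa\ \text{ if $S$ is not weak}.
\end{equation}

In case (a), Lemma~\ref{lem:edge} will apply to all weak cuts at once. We can then use the following fact, a simple hypergraph counterpart of Karger's results on sampling and cuts \cite{Kar99}.

\begin{fact}\label{fact:sample}
Fix a partition of $[n]$, and let $Y$ be a random union of its blocks. Suppose that $Y$ crosses each cut that is a union of blocks with probability at least $\kappa$. Given $R$ independent samples of $Y$, the probability that some such cut is crossed by fewer than $s$ of them is at most $n2^se^{-\kappa R/4}$.
\end{fact}

In case (b) there may be too many weak cuts for this. We show that a much smaller family can stand in for them.

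\begin{lemma}\label{lem:proxy}
If $n\ge2^{24}L^9$, there is a family $\mathcal T$ of at most $2^{1+nh(1/L)}$ cuts such that for every weak cut $S$, some $T\in\mathcal T$ satisfies $\PP(K_T\setminus K_S)\le\kappa/L$.
\end{lemma}

\begin{proof}
Call a weak cut $S$ \emph{exceptional} if no cut $T$ with $|T|\le n/L$ satisfies $\PP(K_T\setminus K_S)\le\kappa/L$. Let $\mathcal T$ consist of the cuts of size at most $n/L$ together with the exceptional cuts. Every weak cut has a suitable $T\in\mathcal T$, since an exceptional cut can use $T=S$.

Put $t=64L^2$. This is a power of two with $t\le q/8$ and $t^4\le n/L$. By the Sauer--Shelah lemma, the bound on $|\mathcal T|$ follows once we show that the exceptional cuts shatter no set of size $t^4$.

Suppose that they shatter such a set $X$. Identify the parties in $X$ with the polynomials of degree at most $3$ over $\FF_t$, and fix $H\subset\FF_t$ of size $t/2$. For each $a\in\FF_t$, choose an exceptional cut $S_a$ with
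\[
S_a\cap X=\{x\in X:x(a)\in H\}.
\]
For uniformly random $x\in X$, the events $x\in S_a$ have probability $\frac12$ and are $4$-wise independent. A sum of $b$ uniform, $4$-wise independent signs has fourth moment at most $3b^2$, so it equals $b$ with probability at most $3/b^2$. Thus
\begin{equation}\label{eq:design}
\PP_x(x\in W)\le3/b^2\quad\text{if $W\subseteq[n]$ fails to cross $b\ge1$ of the cuts $S_a$.}
\end{equation}

Let $B_x$ be the atom of $(S_a)_{a\in\FF_t}$ that contains $x$. It is itself a cut. An atom crosses none of the $S_a$, so \eqref{eq:design} gives
\begin{equation}\label{eq:size}
\EE_x|B_x|=\sum_B|B|\,\PP_x(x\in B)\le3n/t^2 .
\end{equation}
Let $Y$ be the active set for these atoms. Since $K_{B_x}$ is the event $x\in Y$,
\begin{equation}\label{eq:split}
K_{B_x}\setminus K_{S_a}\subseteq\{x\in Y,\ Y\text{ does not cross }S_a\}\cup\{Y\text{ crosses }S_a,\ y(S_a)=0\}.
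\end{equation}
By Lemma~\ref{lem:edge}, the second event has probability at most $8\mu_0=32L\kappa/q\le4L\kappa/t$.

For the first event, fix the outcome $y$. Let $c$ be the number of cuts $S_a$ that $Y$ crosses, and let $b=t-c$. We claim that for independent uniform $x$ and $a$,
\begin{equation}\label{eq:fixed}
\PP_{x,a}(x\in Y,\ Y\text{ does not cross }S_a)\le6c/t^2 .
\end{equation}
The left side is zero if $Y$ is empty or $b=0$. Otherwise $Y$ contains at least two atoms, because $y([n])=0$. Some $S_a$ separates them, so $c\ge1$ and $bc\ge t-1\ge t/2$. By \eqref{eq:design}, the left side is then at most $(3/b^2)(b/t)=3c/(tbc)\le6c/t^2$. This proves \eqref{eq:fixed}.

Fact~\ref{fact:kill} and Lemma~\ref{lem:edge} give $\EE_y\,c\le t(q+8)\mu_0\le2tq\mu_0=8tL\kappa$. So \eqref{eq:split} and \eqref{eq:fixed} imply
\[
\EE_{x,a}\,\PP(K_{B_x}\setminus K_{S_a})\le\frac{48L\kappa}t+\frac{4L\kappa}t=\frac{52}{64}\cdot\frac\kappa L .
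\]
Together with \eqref{eq:size}, this gives
\[
\EE_{x,a}\left[\frac Ln|B_x|+\frac L\kappa\,\PP(K_{B_x}\setminus K_{S_a})\right]\le\frac{3L}{t^2}+\frac{52}{64}<1 .
\]
For some $x$ and $a$, both terms in the bracket are less than $1$. Taking $T=B_x$ shows that $S_a$ is not exceptional, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tester}]
We have $R=\lceil20s/\kappa\rceil$ and $\kappa\le1$, so $20s\le\kappa R\le21s$. The number of copies is $qR\le21sq/\kappa=84s/p$. Note also that $s\ge4n/\log L+4$ and $n\le2^{s/4}$. The tester is one-sided, so it remains to bound the probability that a cut survives all rounds.

By \eqref{eq:rates}, the probability that some non-weak cut survives is at most
\[
2^ne^{-L\kappa R}\le2^ne^{-80n}<0.01 .
\]
For each weak cut $S$ we will choose a single-round event $G_S$ such that:
\begin{enumerate}[(1)]
\item $\PP(G_S\setminus K_S)\le\kappa/L$;
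\item with probability at least $0.99$, every one of the events $G_S$ occurs in at least $s$ rounds.
\end{enumerate}
This suffices. By (1), the probability that $G_S\setminus K_S$ occurs in at least $s$ rounds is at most
\[
\binom Rs\Big(\frac\kappa L\Big)^s\le\Big(\frac{21e}L\Big)^s\le L^{-s/2}\le2^{-2n}L^{-2},
\]
where we used $L\ge2^{12}$. The probability that this happens for any weak $S$ is less than $0.01$. Outside the three failure events, $G_S$ occurs more often than $G_S\setminus K_S$ for each weak $S$, so every cut is eliminated. The tester thus rejects with probability at least $0.97$.

\emph{Case (a).} Choose weak cuts one at a time, each splitting an atom of those already chosen, until this is no longer possible. At most $n-1\le q/8$ cuts are chosen, and every weak cut is a union of their atoms. Let $Y$ be the active set, and let $G_S$ be the event that $Y$ crosses $S$. Lemma~\ref{lem:edge} gives (1), since $8\mu_0=32L\kappa/q\le\kappa/L$. By \eqref{eq:rates}, $Y$ crosses each cut that is a union of atoms with probability at least $\kappa$. Fact~\ref{fact:sample} shows that (2) holds, with failure probability at most $n2^se^{-5s}\le e^{-4s}<0.01$.

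\emph{Case (b).} Let $G_S=K_T$, where $T\in\mathcal T$ is given by Lemma~\ref{lem:proxy}. Then (1) holds. If $Z$ counts the rounds in which a fixed $K_T$ occurs, then by \eqref{eq:rates},
\[
\PP(Z<s)\le2^s\,\EE\,2^{-Z}\le2^s(1-\kappa/2)^R\le2^se^{-10s}.
\]
Since $h(1/L)\le\log(eL)/L\le1/\log L$, we have $|\mathcal T|\le2^{1+n/\log L}\le2^s$. So (2) holds, with failure probability at most $4^se^{-10s}<0.01$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:graph}}

The star graph state is a GHZ state up to local unitaries. The same unitaries do not turn the product states used above into graph states, so we need a different family.

\begin{proof}
Label the basis vectors of $k$ copies by $x=(x_1,\dots,x_n)$ with $x_i\in\FF_2^k$. For a graph $G$, the amplitude of $\ket G^{\otimes k}$ at $x$ is $2^{-nk/2}(-1)^{\sum_{ij\in E(G)}x_i\cdot x_j}$. Let $G_*$ be the star with centre $1$.

For a colouring $\sigma:\{2,\dots,n\}\to\{0,1,2,3,4\}$, define $G_\sigma$ as follows. Join vertex $1$ to every vertex of colour $0$, every vertex of colour $1$ to every vertex of colour $2$, and every vertex of colour $3$ to every vertex of colour $4$. This graph is disconnected unless $\sigma\equiv0$.

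Put $u_a=\sum_{i:\sigma(i)=a}x_i$. The ratio of the amplitudes of $\ket{G_\sigma}^{\otimes k}$ and $\ket{G_*}^{\otimes k}$ is
\[
f_\sigma(x)=(-1)^{x_1\cdot(u_1+u_2+u_3+u_4)+u_1\cdot u_2+u_3\cdot u_4}
=(-1)^{(u_1+x_1)\cdot(u_2+x_1)}(-1)^{(u_3+x_1)\cdot(u_4+x_1)}.
\]
Apply the identity $(-1)^{v\cdot w}=2^{-k}\sum_{\xi,\zeta\in\FF_2^k}(-1)^{\xi\cdot\zeta+\xi\cdot v+\zeta\cdot w}$ to both factors, and average over uniform $\sigma$. With $\xi_0=0$, the result is
\[
4^k\,\EE_\sigma f_\sigma(x)=\sum_{\xi_1,\dots,\xi_4\in\FF_2^k}(-1)^{\xi_1\cdot\xi_2+\xi_3\cdot\xi_4+x_1\cdot(\xi_1+\dots+\xi_4)}\prod_{i=2}^ng_\xi(x_i),
\qquad g_\xi(z)=\frac15\sum_{a=0}^4(-1)^{\xi_a\cdot z}.
\]
The term $\xi=0$ equals $1$. In every other term the five vectors $\xi_0,\dots,\xi_4$ are not all equal, so
\[
\EE_z\,g_\xi(z)^2=\frac{|\{(a,b):\xi_a=\xi_b\}|}{25}\le\frac{17}{25}.
\]
Each such term therefore has root mean square at most $(17/25)^{(n-1)/2}$ over uniform $x$. By the triangle inequality,
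\[
\norm{4^k\,\EE_\sigma\ket{G_\sigma}^{\otimes k}-\ket{G_*}^{\otimes k}}\le16^k(17/25)^{(n-1)/2}.
\]
Deleting the term $\sigma\equiv0$ changes the approximating vector by $4^k5^{-(n-1)}$ in norm, which is no larger than the right side. What remains lies in the span of tensor powers of disconnected graph states. By \eqref{eq:span},
\[
\tfrac23\le4\cdot256^k(17/25)^{n-1}.
\]
Hence $8k\ge(n-1)\log(25/17)-\log6$, which implies $k\ge n/15-1$.

For the converse, the reduced state of a graph state on $S$ is maximally mixed on a subspace of dimension $2^r$, where $r$ is the rank over $\FF_2$ of the $S\times S^c$ block of the adjacency matrix \cite{HEB04}. A connected graph thus has $\mu(S)\ge\frac12$ for every cut, and Theorem~\ref{thm:main} applies with $\epsilon=\frac12$.
\end{proof}

\section{Concluding Remarks}

We have found the one-sided copy complexity of bipartite productness up to absolute constants, for all $n$, $d$ and $\epsilon\le\frac12$. For one-sided testers and fixed $\epsilon$, the lower bound of \cite{JM24} improves to $\Omega(n)$ and no further. The hard states are explicit, so the lower bounds hold even if the tester is told which entangled state it is meant to certify. For the same reason, these states cannot give a lower bound growing with $n$ when constant error is allowed on both sides: $O(1/\epsilon^2)$ projections onto the known state then suffice.

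For fixed $\epsilon$, it is natural to ask whether $(1+o(1))\,n/h(\epsilon^2)$ copies suffice, which would match Lemma~\ref{lem:ghz}. The constants in our upper bound are large, and the proof does not come near this value.

Running time is a separate question. The last step of our tester looks for a non-constant $0/1$ solution to a linear system modulo $q$. This is linear algebra for $q=2$, but for larger $q$ we only use exhaustive search. We do not know whether a one-sided tester can attain the bound of Theorem~\ref{thm:main} in polynomial time.

\appendix
\section{Additional Proofs}\label{app}

\subsection{Proof of Fact~\ref{fact:kill}}

\begin{proof}
Let $C_S=\prod_{i\in S}C_i$. The projector onto $y(S)=0$ is $P_S=\frac1q\sum_{j\in\ZZ_q}C_S^j$. As $q$ is prime, each non-zero shift is a $q$-cycle, and so $\Tr(C_S^j\rho_S^{\otimes q})=\Tr\rho_S^q$ for $j\ne0$. Hence
\begin{equation}\label{eq:exact}
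\PP(K_S)=(1-1/q)(1-\Tr\rho_S^q).
\end{equation}
With $\mu=\mu(S)$, we have $1-q\mu\le(1-\mu)^q\le\Tr\rho_S^q\le(1-\mu)^{q-1}$. This gives the upper bound, and for $q=2$ it gives $\PP(K_S)\ge\mu/2$ as required. For $q\ge3$, use $q-1\ge2q/3$ and $1-e^{-x}\ge(1-1/e)\min\{1,x\}$ to get
\[
\PP(K_S)\ge\tfrac23\big(1-e^{-2q\mu/3}\big)\ge\tfrac49(1-1/e)\min\{1,q\mu\}\ge\tfrac14\min\{1,q\mu\}.\qedhere
\]
\end{proof}

\subsection{Proof of Fact~\ref{fact:compare}}

\begin{proof}
Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\rho_S$, and let $\mu=1-\lambda_1$. Let $\ket\phi$ be the leading product vector in the Schmidt decomposition of $\ket\psi$ across $S$, so that $\langle\phi|\psi\rangle=\sqrt{\lambda_1}$. Put $\ket\Psi=\ket\psi^{\otimes q}$ and $\ket\Phi=\ket\phi^{\otimes q}$. Define $\QQ$ to be the outcome distribution of a round performed on $\ket\Phi$.

(i) Independence holds because $\ket\Phi$ is product across $S$. For $a\ne0$, apply the permutation $j\mapsto aj$ to the copies of every party in $S^c$. This fixes $\ket\Phi$ and conjugates $C_i$ to $C_i^a$ for each $i\in S^c$, which proves the invariance.

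(ii) Since $P_S\ket\Phi=\ket\Phi$, we can write $P_S\ket\Psi=\lambda_1^{q/2}\ket\Phi+\ket r$ with $\ket r$ orthogonal to $\ket\Phi$. By \eqref{eq:exact},
\[
\norm r^2=\frac1q+\Big(1-\frac1q\Big)\sum_i\lambda_i^q-\lambda_1^q
=\frac{1-\lambda_1^q}q+\Big(1-\frac1q\Big)\sum_{i\ge2}\lambda_i^q\le2\mu .
\]
Also $\norm{\Psi-\Phi}^2=2(1-\lambda_1^{q/2})\le q\mu$, by Bernoulli's inequality. Let $\Pi_A$ project onto the outcomes in $A$. Then
\begin{align*}
\PP(A\setminus K_S)&=\norm{\Pi_AP_S\Psi}^2\le2\norm{\Pi_A\Phi}^2+2\norm r^2\le2\QQ(A)+4\mu,\\
\QQ(A)&=\norm{\Pi_A\Phi}^2\le2\norm{\Pi_A\Psi}^2+2\norm{\Psi-\Phi}^2\le2\PP(A)+2q\mu.\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Fact~\ref{fact:sample}}

\begin{proof}
Regard the blocks as vertices and the samples as hyperedges. Keep each sample independently with probability $\frac12$. Let $D_j+1$ be the number of connected components formed by the kept samples among the first $j$, so that $D_0<n$.

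If $D_{j-1}\ge1$, each current component is a cut. The $j$th sample is kept and crosses a given component with probability at least $\kappa/2$. A kept sample that crosses $b>0$ components has $b\ge2$, and it reduces the number of components by $b-1\ge b/2$. Thus $\EE D_j\le(1-\kappa/4)\,\EE D_{j-1}$. By Markov's inequality, the kept hypergraph is disconnected with probability at most $ne^{-\kappa R/4}$.

Now suppose that some cut is crossed by fewer than $s$ of the original samples. Conditional on those samples, all the ones crossing this cut are discarded with probability at least $2^{-s}$, and then the kept hypergraph is disconnected. So such a cut exists with probability at most $2^s\cdot ne^{-\kappa R/4}$.
\end{proof}

\end{document}
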